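# Look Ahead Locally, Correct Globally: The Price of Dimension in Black-Box Filtering on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters converge at the rate $N^{-1/2}$, but with a constant that is exponential in the dimension. Local filters avoid that constant and converge far more slowly. Rebeschini and van Handel suggested that some loss of rate is unavoidable. We study this question for filters that can simulate the dynamics but cannot evaluate their density, in models with ergodic local dynamics and spatial coupling of strength $\theta$. We show that on every graph of exponential growth the rate $N^{-1/2}$ is unattainable, however small $\theta$ is, once the local dynamics are slow enough. We then propose an online filter in which each site looks ahead with its edges cut, and a global correction removes the resulting error. On a graph with growth rate $b$, its error is $N^{-1/2+\gamma}$ with $\gamma\le(\log b+o(1))/(4\log(1/\theta))$, uniformly in dimension, time, site and data. The lower bound has the same order in $\theta$, and its constant tends to the same value as the local dynamics become slow.

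## 1 Introduction

Filtering is the task of tracking a hidden Markov process from noisy observations. In weather forecasting and epidemiology the process lives on a large graph and is often available only through a simulator. The bootstrap particle filter needs no further access to the dynamics. However, the number of particles it requires grows exponentially with the number of sites (Snyder et al., 2008).

Rebeschini and van Handel (2015) obtained dimension-free bounds by partitioning the graph and discarding the dependence between blocks. They later removed their restriction on the dynamics in time, so that only the spatial interactions need be weak (Rebeschini and van Handel, 2014). The resulting rates are much slower than $N^{-1/2}$. In Section 1.3 of the 2015 paper they remark that a slower rate is "likely unavoidable in high dimension". This leaves two questions: is a loss necessary, and how large must it be?

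A similar difficulty appears in distributed training of graph neural networks. Ramezani et al. (2022) observed that models trained without their cut-edges retain an error that further local work does not remove. Their method, *Learn Locally, Correct Globally*, keeps the cheap local models and adds a correction computed with full neighborhoods.

We carry this design over to filtering. Each site learns what its upcoming observations favor, using a model in which its edges are cut. Trajectories guided in this way differ from the posterior by weights that are nearly constant at every site. A global correction then accounts for these weights by inclusion–exclusion. We use the design of Ramezani et al. but none of their theorems.

To state the outcome, let $\alpha^*$ be the best exponent in a dimension-free, time-uniform error bound $N^{-\alpha}$. Let $b$ be the growth rate of the graph, and let $\delta$ be the lower bound on the local transition densities. We prove

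$$
\frac{\log((1-\delta)^2b)}{4}\le\liminf_{\theta\to0}\Big(\frac12-\alpha^*\Big)\log\frac1\theta\le\limsup_{\theta\to0}\Big(\frac12-\alpha^*\Big)\log\frac1\theta\le\frac{\log b}{4}.\tag{1}
$$

Thus a polynomial loss is necessary whenever $(1-\delta)^2b>1$, and the two constants agree as $\delta\to0$. To our knowledge, the literature on this model class contains neither a lower bound of this kind nor a dimension-free polynomial rate for black-box filters on general bounded-degree graphs.

**Related works.** Two families of simulation-based filters have dimension-free guarantees.

(1) *Block filters* resample each block separately (Rebeschini and van Handel, 2014, 2015). Bertoli and Bishop (2014) reduce the resulting bias. Ning (2026) twists the block filter, which leaves its boundary bias in place.

(2) *Bagged filters* (Ionides et al., 2023) simulate independent trajectories of the whole system and weight them with nearby observations. They are the closest predecessors of our algorithm. Their bias vanishes only as the neighborhood grows, and their cost is exponential in its volume.

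Several of our tools are classical:

- Look-ahead proposals and random weights appear in Pitt and Shephard (1999), Lin et al. (2013) and Fearnhead et al. (2008).
- The correction is a linked-cluster sum (Rigol et al., 2006), truncated at logarithmic order as in Helmuth et al. (2020).
- Its analysis uses polymer expansions (Gruber and Kunz, 1971; Kotecký and Preiss, 1986) and backward exploration (Lubetzky and Sly, 2016).
- The lower bound uses broadcasting on trees (Evans et al., 2000). It hides states behind random labels, as in oracle lower bounds such as that of Childs et al. (2003).

## 2 Background and problem formulation

**Hidden Markov models on a graph.** Fix an infinite connected graph $\mathbb G$ whose closed neighborhoods have at most $\Delta$ vertices. Let $s_r$ be the largest size of a sphere of radius $r$. Since $s_{r+r'}\le s_rs_{r'}$, the growth rate $b=\lim_r s_r^{1/r}$ exists, and $s_r\ge b^r$ for every $r$. For example, $b=d-1$ on the $d$-regular tree and $b=1$ on lattices.

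A model lives on a finite set $V$ of vertices. We write $\mathcal N(v)$ for the closed neighborhood of $v$ in $V$. Site $v$ has a Polish state space with a reference probability measure $\psi^v$. The chain starts at a known configuration $X_0=o$. Given $X_{t-1}=x$, the coordinates $X_t^v$ are independent with densities $p^v(x,\cdot)$, which depend only on $x^{\mathcal N(v)}$.

The observation at site $v$ and time $t$ has density $g^v(X_t^v,\cdot)$. For fixed data $y$, write $g_t^v(z)=g^v(z,y_t^v)$. The filter is

$$
\pi_T(f)=\frac{\mathbb E\big[f(X_T)\prod_{t\le T,\,v}g_t^v(X_t^v)\big]}{\mathbb E\big[\prod_{t\le T,\,v}g_t^v(X_t^v)\big]}.
$$

The *cut kernel* $q^v(x^v,\cdot)$ is $p^v(x,\cdot)$ with every coordinate other than $x^v$ replaced by its value in $o$.

**Black-box filters.** A black-box filter knows everything about the model except the densities $p^v$. It may call a simulator with any site $v$ and configuration $x$, and it receives an independent draw from $p^v(x,\cdot)$. It has *budget* $N$ if it makes at most $N$ calls in expectation at each site in each time step. Its other computation is unrestricted. Bootstrap, block and bagged filters are of this kind.

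**Limitations.** For a test function on a set $J$ inside one block, the known error bounds for the block filter have the form

$$
C|J|\Big(e^{-c\,(\text{distance from }J\text{ to the block boundary})}+e^{C\,(\text{block volume})}N^{-c}\Big).
$$

The first term does not decrease with $N$, and the second limits the block volume to $O(\log N)$. Even at the center of a block, this gives only $\exp(-c(\log N)^{1/d})$ on $\mathbb Z^d$, and a power of $1/\log N$ on a regular tree.

## 3 Proposed Algorithm: Look Ahead Locally, Correct Globally

The algorithm maintains $n$ independent trajectories and never resamples them. Its other parameters are a look-ahead $m$, a repetition count $K$, a block length $\ell$ and an order $k$. We rescale the likelihoods so that $g_t^v\le1$.

> **Algorithm 1.** At time $T$:
>
> 1. *Local look-ahead.* Extend each trajectory to time $T$, redrawing its last $m+2$ steps from the guided kernels $\bar p_t^v$ in Eq. (2).
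> 2. Draw the weights $\hat w_t^v$ for these steps.
> 3. *Global correction.* For a function $f$ of the sites in $J$ with $|f|\le1$, return the sum in Eq. (4), clipped to $[-1,1]$.

### 3.1 Local look-ahead without cut-edges

Let $(Z_s)$ be the single-site chain with kernel $q^v$. Define

$$
h_t^v(z)=\mathbb E\Big[\prod_{s=t+1}^{(t+m)\wedge T}g_s^v(Z_s)\,\Big|\,Z_t=z\Big],\qquad
u_t^v(x)=\int p^v(x,z)g_t^v(z)h_t^v(z)\,\psi^v(dz).
$$

The guided kernel and its weight are

$$
\bar p_t^v(x,z)=\frac{p^v(x,z)g_t^v(z)h_t^v(z)}{u_t^v(x)},\qquad
w_t^v(x)=\frac{u_{t+1}^v(x)}{h_t^v(x^v)}\quad(1\le t<T).\tag{2}
$$

Weights at all other times equal $1$. Since $h_T^v=1$, telescoping gives

$$
\prod_{t,v}\bar p_t^v(x_{t-1},x_t^v)\,w_t^v(x_t)\ \propto\ \prod_{t,v}p^v(x_{t-1},x_t^v)\,g_t^v(x_t^v).\tag{3}
$$

These objects can be simulated. A *trial* for $u_t^v(x)$ draws $Z_t$ from $p^v(x,\cdot)$, continues with $q^v$, and succeeds with probability $\prod_{s=t}^{(t+m)\wedge T}g_s^v(Z_s)$. The value of $Z_t$ in the first successful trial has law $\bar p_t^v(x,\cdot)$. A trial for $h_t^v(z)$ starts from $Z_t=z$ and omits the factor $s=t$.

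The weight estimate $\hat w_t^v$ is the product of two independent factors:

- the fraction of successes in $K$ trials for $u_{t+1}^v(x)$;
- the number of trials for $h_t^v(x^v)$ needed to obtain $K$ successes, divided by $K$.

Its mean is $w_t^v(x)$. The quantities in Eq. (2) stop depending on $T$ once $T\ge t+m+1$, so older steps need not be redrawn.

### 3.2 Global correction

Divide time into blocks $(T-i\ell,\,T-(i-1)\ell]$ for $1\le i\le\lceil(T+1)/\ell\rceil$. A *cell* is a pair $(v,i)$. A *horizontal* edge joins $(u,i)$ to $(v,i)$ when $u$ and $v$ are adjacent. A *vertical* edge joins $(v,i)$ to $(v,i+1)$. The cell graph has degree at most $D=\Delta+1$.

For a set $S$ of cells, let $\hat W_S^{(j)}$ be the product of the weights of trajectory $j$ in those cells. With the convention $0/0=0$, put

$$
\hat\Pi_S(f)=\frac{\sum_{j=1}^nf(X_T^{(j)})\hat W_S^{(j)}}{\sum_{j=1}^n\hat W_S^{(j)}}.
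$$

Let $\mathcal S_k(J)$ consist of the sets $S$ with $|S|\le k$ that can be joined to $J\times\{1\}$ by a forest with at most $k+3|S|$ horizontal edges and at most $3\Delta(k+|J|)$ edges in total. The estimate $\hat\pi_T(f)$ is the clipped value of

$$
\sum_{S\in\mathcal S_k(J)}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\hat\Pi_{S'}(f).\tag{4}
$$

The term $S=\emptyset$ is the uncorrected average. All terms and all targets share the same trajectories. For bounded $|J|$, only the last $O(\log n)$ time steps need to be stored.

## 4 Theoretical Analysis

Section 4.1 fixes the model class. Section 4.2 identifies a loss that no black-box filter avoids, and Section 4.3 shows that Algorithm 1 loses little more. Proofs are in the appendices.

### 4.1 Notations and assumptions

Fix $\delta,\kappa,\theta\in(0,1)$.

**Assumption 1.** For every site, $\delta\le p^v\le\delta^{-1}$ and $\kappa\le g^v\le\kappa^{-1}$.

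**Assumption 2.** For every site, $|p^v(x,z)/q^v(x^v,z)-1|\le\theta$.

Up to reparametrization, these are the hypotheses of Rebeschini and van Handel (2014, Section 4). A site may remember its own past for a long time, since $\delta$ is arbitrary. Only its dependence on other sites is weak.

Define the minimax error

$$
\mathcal E_j(N)=\inf_{\text{filters with budget }N}\ \sup\ \big(\mathbb E|\hat\pi_T(f)-\pi_T(f)|^2\big)^{1/2}.
$$

The supremum is over all models on $\mathbb G$ satisfying both assumptions, all data, all $T$, and all $|f|\le1$ depending on at most $j$ sites. The expectation is over the randomness of the filter and the simulator.

Let $\alpha^*$ be the supremum of the $\alpha$ such that $\mathcal E_j(N)=O(N^{-\alpha})$ for every fixed $j$. Estimating the mean of a coin is a special case, so $\alpha^*\le1/2$.

### 4.2 An irreducible loss in the rate

**Theorem 1.** *Let $a=1-\delta$ and $\theta\le\min\{a,1/(4\Delta)\}$. Then, as $N\to\infty$,*

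$$
\mathcal E_1(N)\ge N^{-1/2+\gamma-o(1)},\qquad\gamma=\frac{\log(a^2b)}{2\log(1/(b\theta^2))}.
$$

*This holds even for filters that receive $T$, $f$ and all the data in advance.*

When $a^2b>1$, the Monte Carlo rate therefore fails at arbitrarily weak coupling. On the 3-regular tree this happens for every $\delta<1-1/\sqrt2$. The loss is due to dimension: for fixed $V$, the bootstrap filter has a time-uniform $N^{-1/2}$ error under Assumption 1.

The proof compares two quantities. Observations at $b^r$ sites at distance $r$ can jointly move the filter by about $(ab\theta)^r$. A simulator call at one of those sites carries only $O(\theta^{2r})$ information about the direction of that move.

### 4.3 Filtering via global correction

**Theorem 2.** *Fix $b'>b$. There are $c,\theta_0>0$, depending only on $\mathbb G$, $\delta$ and $b'$, with the following property. For every $\theta\le\theta_0$ there is $\lambda\ge\max\{2,\,c/(\theta\log(1/\theta))\}$ such that Algorithm 1, with $n\ge2$ trajectories and suitable parameters, has budget $Cn\log^2n$ and satisfies*

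$$
\big(\mathbb E|\hat\pi_T(f)-\pi_T(f)|^2\big)^{1/2}\le C^{|J|}\,n^{-1/2+\gamma'},\qquad\gamma'=\frac{\log b'}{2\log(b'\lambda^2)}.
$$

*The bound holds for every model satisfying Assumptions 1 and 2, all data, all $T$, every nonempty $J\subseteq V$, and every $|f|\le1$ depending on the sites in $J$. The constant $C$ depends only on $\mathbb G,\delta,\kappa,\theta,b'$.*

Theorems 1 and 2 give $\gamma\le1/2-\alpha^*\le\gamma'$. Letting $\theta\to0$ and then $b'\downarrow b$ proves Eq. (1). On lattices, Theorem 2 gives a polynomial rate whose exponent is $1/2-o(1/\log(1/\theta))$.

Both phases enter the constant $\log b$. The local phase makes each cell's weight nearly constant, so the variance of Eq. (4) is governed by sparse sets of cells. Such sets are counted by the growth rate of the graph. In the global phase the terms are only weakly correlated, so their variances add, up to harmless factors.

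## 5 Concluding Remarks

For black-box filters on graphs of exponential growth, the loss of rate anticipated by Rebeschini and van Handel does occur. When $(1-\delta)^2b>1$, the optimal exponent is $1/2-\Theta(1/\log(1/\theta))$, and local look-ahead with a global correction attains this order.

The results have the following limits:

- For fixed $\delta$, the constants in Eq. (1) differ. They coincide only as $\delta\to0$.
- Theorem 1 gives no loss when $(1-\delta)^2b\le1$, which includes lattices.
- Theorem 1 uses worst-case data and large state spaces. It does not cover algorithms that evaluate transition densities.
- The constants in Eq. (1) concern simulator calls. Evaluating Eq. (4) for a fixed $J$ takes $n^{1+O(1/\log(1/\theta))}$ arithmetic operations.

We have not optimized $\theta_0$ or $C$, and we report no experiments.

# Appendix

## A Proof of Theorem 1

### A.1 Useful lemmas

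We first construct the hard models. Fix $r\ge2$. Choose a vertex $\rho$ and $L=\lceil b^r\rceil$ vertices at distance $r$ from it, called leaves. Let $V$ be the union of the paths from $\rho$ to these leaves in a breadth-first tree.

Each site has state space $\{o\}\cup([M]\times\{\pm1\})$, and $\psi^v$ is uniform on $[M]\times\{\pm1\}$. Each state has a *spin*, defined by

$$
\sigma^v(o)=0,\qquad\sigma^v(j,\epsilon)=\epsilon\,\chi^v(j).
$$

At $\rho$ and at the leaves, $\chi^v\equiv1$. At the remaining sites, which we call *hidden*, the $\chi^v(j)$ are unknown signs.

Let $s\in\{\pm1\}$ be a further unknown sign. Put $s_v=s$ for the children of $\rho$ and $s_v=1$ otherwise. Writing $v^-$ for the parent of $v$, define

$$
p^\rho(x,z)=1+a\,\sigma^\rho(x^\rho)\sigma^\rho(z),\qquad
p^v(x,z)=1+\theta s_v\,\sigma^{v^-}(x^{v^-})\sigma^v(z)\quad(v\ne\rho).
$$

Observations lie in $\{-1,0,1\}$ with the uniform reference measure. Their density is $1+(1-\kappa)y\sigma^v(z)$ at the leaves and $1$ elsewhere. Both assumptions hold, because $q^\rho=p^\rho$ and $q^v\equiv1$ for $v\ne\rho$.

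Take $T=r+1$ and $f=\sigma^\rho$. The data equal $1$ at the leaves at time $T$, and $0$ everywhere else.

**Lemma 1.** *For every $\chi$ and $s$, we have $s\,\pi_T(f)\ge\frac12(1-\kappa)(ab\theta)^r$.*

**Lemma 2.** *Let the hidden signs $\chi^v(j)$ be independent and uniform. Consider an algorithm that makes at most $n_1$ calls at leaves and at most $n_2<M/2$ calls in total. The laws of its transcript under $s=1$ and $s=-1$ are within total variation distance $4\theta^r\sqrt{n_1}+4n_2^2/M$.*

### A.2 Main proof of Theorem 1

Take a filter with budget $N$. Stop it if it tries to exceed $n_1=20NLT$ calls at leaves or $n_2=20N|V|T$ calls in total. By Markov's inequality, this happens with probability at most $1/10$.

Let $r\ge2$ be the least integer with $4\theta^r\sqrt{n_1}\le1/10$. Since $b^r\le L\le2b^r$ and $b\theta^2<1$,

$$
r=(1+o(1))\frac{\log N}{\log(1/(b\theta^2))}.
$$

Choose $M\ge40n_2^2$, and draw $s$ and $\chi$ uniformly. By Lemma 2, any guess of $s$ from the stopped transcript is wrong with probability at least $2/5$. Hence there are fixed $s,\chi$ for which the original filter has $s\,\hat\pi_T(f)\le0$ with probability at least $3/10$.

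By Lemma 1, the root mean square error on that model is at least $\frac14(1-\kappa)(ab\theta)^r$. The theorem follows because

$$
\frac{\log(1/(ab\theta))}{\log(1/(b\theta^2))}=\frac12-\gamma.\qquad\blacksquare
$$

### A.3 Proof of Lemma 1

The spin of $\rho$ at time $1$ is uniform. The spins of the sites of depth $i$ at time $i+1$ form a broadcast process from it. Given this first spin, the spin of $\rho$ at time $T$ is independent of the broadcast, and its mean is $a^r$ times the first spin.

Bayes' rule therefore gives $\pi_T(f)=s\,a^r\mu_\rho$, where $\mu_v=1-\kappa$ at the leaves and

$$
\mu_v=\tanh\Big(\sum_{u:\,u^-=v}\operatorname{artanh}(\theta\mu_u)\Big).
$$

Since $\Delta\theta\le1/4$, induction gives $0\le\mu_v\le2^{-i}$ at height $i$ above the leaves. At height $i\ge1$ we thus have $\theta\sum_u\mu_u\le2^{-i-1}$. The inequality $\tanh x\ge x(1-x^2)$ yields

$$
\mu_v\ge(1-4^{-i-1})\,\theta\sum_{u:\,u^-=v}\mu_u.
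$$

The product of the factors $1-4^{-i-1}$ exceeds $1/2$. Hence $\mu_\rho\ge\frac12(1-\kappa)L\theta^r$. $\blacksquare$

### A.4 Proof of Lemma 2

Modify the simulator at hidden sites as follows. The index $j$ of an answer is drawn uniformly among the indices that have not yet appeared at that site in any query or answer. Under either value of $s$, this changes the transcript with probability at most $2n_2^2/M$.

In the modified experiment, an answer $(j,\epsilon)$ at a hidden site uses a fresh sign $\chi^v(j)$. Its label is therefore independent of its spin and of all earlier spins, given the earlier transcript.

The transcript defines a forest. Each answer at a site other than $\rho$ is attached, with a known sign, to the index supplied in the parent coordinate of its query. There are two kinds of roots:

- An answer at a child of $\rho$ has mean spin $s\theta\xi$, where $\xi\in\{-1,0,1\}$ is known from the query.
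- A hidden index first mentioned in a query has a uniform spin. So does an answer whose parent coordinate was $o$.

Only the spins of answers at leaves are observed. Calls at $\rho$ do not involve $s$.

The probability of a transcript is a product of three things: the algorithm's choice probabilities, the label probabilities, and the probability of the observed spins in this forest. Only trees with roots of the first kind depend on $s$. The log-likelihood ratio of $s=1$ against $s=-1$ is therefore

$$
\Lambda=\sum_{\text{such roots}}2\operatorname{artanh}(\theta\xi\tanh\beta).
$$

Here the field of a node is

$$
\beta=\sum_{\text{children}}\pm\operatorname{artanh}(\theta\tanh\beta_{\rm child}),
$$

with $\tanh\beta_{\rm child}$ replaced by the observed spin at a leaf.

A new hidden node has field $0$ and leaves $\Lambda$ unchanged. A new answer at a leaf changes its parent's field by $\operatorname{artanh}\theta$ in absolute value. The map $\beta\mapsto\operatorname{artanh}(\theta\tanh\beta)$ is $\theta$-Lipschitz. Hence $\Lambda$ changes by at most

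$$
2\theta^{r-1}\operatorname{artanh}\theta\le\varepsilon:=4\theta^r\le1.
$$

This change is the log-ratio of the two conditional laws of the answer. Their Kullback–Leibler divergence is thus at most $\varepsilon(e^\varepsilon-1)\le32\theta^{2r}$. By the chain rule and Pinsker's inequality, the modified transcripts are within total variation distance $4\theta^r\sqrt{n_1}$. Adding the two modification errors proves the lemma. $\blacksquare$

## B Proof of Theorem 2

### B.1 Useful lemmas

After rescaling, $\kappa^2\le g_t^v\le1$. Define $\eta_0$ by

$$
4\cdot2^{D+1}\eta_0^{1/(3\Delta)}=\frac1{eD},
$$

and set $C_0=2/\eta_0$. The parameters are

$$
m=\Big\lceil\delta^{-2}\log\frac1{\kappa^2\theta}\Big\rceil,\qquad
\ell=\Big\lceil2\delta^{-2}\log\frac1\theta\Big\rceil,\qquad
K=\lceil\log^2n\rceil,
$$

$$
\eta=6\theta\ell,\qquad\lambda=\frac{\eta_0}{\eta},\qquad
k=\Big\lfloor\frac{\log n}{\log(b'\lambda^2)}\Big\rfloor.
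$$

We take $\theta$ small enough that $\lambda\ge4$. The first lemma says that local look-ahead makes the weights nearly constant.

**Lemma 3.** *Each $\hat w_t^v$ can be coupled with a variable $\check w_t^v$, a function of $X_t^{\mathcal N(v)}$ and its own independent randomness, such that:*

1. *its conditional mean given the trajectory is $w_t^v(X_t)$;*
2. *$\check w_t^v/c_t^v\in[(1-\theta)^3,(1+\theta)^3]$ for a deterministic $c_t^v>0$;*
3. *$\mathbb P(\check w_t^v\ne\hat w_t^v)\le Ce^{-K/C}$, where $C$ depends only on $\delta,\kappa,\theta$.*

Let $W_c=1+\phi_c$ be the product of the ratios $\check w_t^v/c_t^v$ over a cell $c$. Then $|\phi_c|\le\eta$. From now on $\mathbb E$ refers to guided trajectories. Put

$$
W_S=\prod_{c\in S}W_c,\qquad\Pi_S(F)=\frac{\mathbb E[FW_S]}{\mathbb E[W_S]}.
$$

By Eq. (3), $\Pi_S(f)=\pi_T(f)$ when $S$ contains every cell.

The *starting points* of a cell $(v,i)$ are the pairs $(u,t)$ with $u\in\mathcal N(v)$ and $t$ in block $i$. A random variable is *carried* by a set $R$ of cells if it depends only on the states at their starting points and on their weight randomness. Thus $\phi_c$ is carried by $\{c\}$, and $f(X_T)$ is carried by $J\times\{1\}$.

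For a set function $\varphi$ and $\nu\ge1$, define

$$
\tilde\varphi(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\varphi(S'),\qquad
\|\varphi\|_\nu=\sum_S\nu^{|S|}|\tilde\varphi(S)|.
$$

Then $\varphi(S)=\sum_A\tilde\varphi(A)1\{A\subseteq S\}$. The norm is submultiplicative, because $1\{A\subseteq S\}1\{A'\subseteq S\}=1\{A\cup A'\subseteq S\}$.

The next lemma controls both the size and the shape of the correction terms.

**Lemma 4.** *Let $|F|\le1$ be carried by $R$. There is an expansion*

$$
\Pi_S(F)=\sum_\tau c_\tau1\{A_\tau\subseteq S\},\qquad\sum_\tau|c_\tau|\lambda^{j_\tau}\le C_0^{|R|},
$$

*valid for all $S$, with integers $j_\tau\ge|A_\tau|$. Each $A_\tau$ is joined to $R$ by a forest with at most $j_\tau+3|A_\tau|$ horizontal edges and at most $3\Delta(j_\tau+|R|)$ edges in total. In particular, $\|S\mapsto\Pi_S(F)\|_\lambda\le C_0^{|R|}$.*

Sparse sets are counted by the growth rate.

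**Lemma 5.** *There are $\zeta\in(0,1)$ and $C_1$, depending only on $\mathbb G$ and $b'$, such that*

$$
\sum_{S\in\mathcal S_k(J)}\zeta^{|S|}\le C_1^{|J|}(b')^k.
$$

Finally, define the centered variable

$$
I(S)=\big(f(X_T)-\Pi_S(f)\big)\frac{W_S}{\mathbb EW_S}.
$$

**Lemma 6.** *If $\lambda\ge16C_0/\zeta$, then*

$$
\mathbb E\Big(\sum_{S\in\mathcal S_k(J)}\tilde I(S)\Big)^2\le4(C_0^3C_1)^{|J|}(b')^k.
$$

### B.2 Main proof of Theorem 2

Choose $\theta_0$ so that $\lambda\ge16C_0/\zeta$ for $\theta\le\theta_0$. We first analyze Eq. (4) with the weights $\check w$ in place of $\hat w$. The constants $c_t^v$ cancel in every ratio.

**Truncation.** Apply Lemma 4 with $F=f(X_T)$ and $R=J\times\{1\}$. Every term with $j_\tau\le k$ has $A_\tau\in\mathcal S_k(J)$. Hence Eq. (4), with $\Pi$ in place of $\hat\Pi$, is within $C_0^{|J|}\lambda^{-k}$ of $\pi_T(f)$.

**Sampling.** Let $|S'|\le k$ and $\omega=W_{S'}/\mathbb EW_{S'}$. Then $\omega\in[2^{-k},2^k]$. Write $\mathbb E_n$ for the average over the $n$ trajectories. We have

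$$
\hat\Pi_{S'}(f)-\Pi_{S'}(f)=\mathbb E_nI(S')+\frac{\mathbb E_nI(S')\,(1-\mathbb E_n\omega)}{\mathbb E_n\omega}.\tag{5}
$$

By Lemma 6 and $n\ge(b'\lambda^2)^k$, the first terms of Eq. (5) contribute at most $2(C_0^3C_1)^{|J|/2}\lambda^{-k}$ to the $L^2$ error of Eq. (4).

An average of $n$ independent centered variables bounded by $1$ has $L^4$ norm at most $3^{1/4}/\sqrt n$. The second term of Eq. (5) therefore has $L^2$ norm at most $4\cdot8^k/n$. Lemma 5 gives $|\mathcal S_k(J)|\le C_1^{|J|}(b'/\zeta)^k$, and each member has at most $2^k$ subsets. The second terms thus contribute at most

$$
\frac{4C_1^{|J|}(16b'/\zeta)^k}{n}\le4C_1^{|J|}\lambda^{-k}.
$$

Clipping does not increase the error, and $\lambda^{-k}\le\lambda\,n^{-1/2+\gamma'}$. This proves the error bound for the weights $\check w$.

**The actual weights.** Eq. (4) uses at most $nk\ell|\mathcal S_k(J)|\le C_1^{|J|}k\ell n^2$ weights. By Lemma 3 and the choice of $K$, the two versions differ with probability at most $C^{|J|}/n$. Both outputs lie in $[-1,1]$, so the bound carries over.

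**Budget.** A trial makes at most $m+1$ calls and succeeds with probability at least $\kappa^{2(m+1)}$. Each trajectory therefore uses $O(K)$ expected calls per site and time step. $\blacksquare$

### B.3 Proof of Lemma 3

For any bounded positive function $e$, Assumption 1 gives

$$
\frac{q^v(z,z')e(z')}{\int q^v(z,\cdot)e\,d\psi^v}\ge\delta^2\,\frac{e(z')}{\int e\,d\psi^v}.\tag{6}
$$

Every such tilted kernel therefore contracts oscillations by the factor $1-\delta^2$.

By Assumption 2, $w_t^v(x)$ is within a factor $1\pm\theta$ of the same ratio with $p^v$ replaced by $q^v$. If $t+m\ge T$, that ratio equals $1$. Otherwise it is the mean of $g^v_{t+m+1}(Z_{t+m+1})$ for the cut chain started at $x^v$ and tilted by $g^v_{t+1},\dots,g^v_{t+m}$.

This mean is at least $\kappa^2$. By Eq. (6), its oscillation in $x^v$ is at most $(1-\delta^2)^m\le\kappa^2\theta$. Taking $c_t^v$ to be its value at $o^v$ gives

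$$
w_t^v/c_t^v\in[(1-\theta)^2,(1+\theta)^2].
$$

Now condition on the trajectory and put $Y=\hat w_t^v/w_t^v$. This is a product of two independent normalized averages, one of $K$ Bernoulli variables and one of $K$ geometric variables. Their success probabilities are at least $\kappa^{2(m+1)}$. Hence $\mathbb EY=1$, $\mathbb EY^2\le C$, and $\mathbb P(|Y-1|>\theta)\le Ce^{-K/C}$.

Replace $Y$ by $1$ when $|Y-1|>\theta$. By Cauchy–Schwarz, this shifts the mean by an amount $\epsilon$ that is exponentially small in $K$. Then, with independent probability $|\epsilon|/(|\epsilon|+\theta)$, replace the result by $1-\theta\operatorname{sign}\epsilon$. The final variable has mean $1$ and lies in $[1-\theta,1+\theta]$. Multiplying it by $w_t^v$ defines $\check w_t^v$. $\blacksquare$

### B.4 Proof of Lemma 4

**Step 1: independent cells.** Let $\bar q_t^v$ be the guided kernel built from $q^v$. Assumption 2 gives $\bar p_t^v\ge(1-2\theta)\bar q_t^v$, and Eq. (6) applies to $\bar q_t^v$. We can therefore realize a guided trajectory from independent uniform variables and independent marks at the points $(v,t)$. There are three marks:

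- *look*, with probability $2\theta$: the new state may depend on $X_{t-1}^{\mathcal N(v)}$;
- *fresh*, with probability $(1-2\theta)\delta^2$: it ignores the past;
- *keep*, otherwise: it depends on the past only through $X_{t-1}^v$.

Points with $t\le0$ are fresh and have state $o^v$. The marks are used only in the analysis.

Call a cell *bad* if it contains a look mark or contains no fresh mark. Cells are bad independently, each with probability at most $2\theta\ell+\theta\le\eta$.

Given a set $A$ of cells, explore backward from its starting points. A fresh point stops. A keep point $(v,t)$ leads to $(v,t-1)$, and a look point leads to all of $\mathcal N(v)\times\{t-1\}$. Let $U(A)$ be the set of cells reached, and let $B(A)$ be the bad cells among them.

Each $U(\{c\})$ is connected and contains $c$, and $U(A)$ is the union of these sets over $c\in A$. The event $\{U(A)=U,\,B(A)=B\}$ depends only on the randomness in $U$. On that event, the same is true of every variable carried by $A$.

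Every explored point lies on a vertical run of keep marks, which begins at a starting point or just after a look point. The first two cells of the run lie in $\mathcal N(v)\times\{i,i+1,i+2\}$ for some $(v,i)\in A\cup B(A)$. Each later cell of the run follows a cell that was crossed entirely, and such a cell is bad. Therefore

$$
|U(A)|\le3\Delta\big(|A|+|B(A)|\big).\tag{7}
$$

**Step 2: polymers.** A *polymer* is a triple $P=(A,B,U)$ with $A\ne\emptyset$ and $U$ connected. Its order is $j(P)=|A|+|B|$, and its weight is

$$
\operatorname{wt}(P)=\mathbb E\Big[\prod_{c\in A}\phi_c\,;\ U(A)=U,\ B(A)=B\Big].
$$

We have $|\operatorname{wt}(P)|\le\eta^{j(P)}$, and we discard polymers of weight zero. Write $\bar U$ for $U$ together with its neighbors, so that $|\bar U|\le(D+1)|U|$.

In a graph of degree at most $D$,

$$
\sum_{U\ni c\text{ connected}}(eD)^{-|U|}\le\frac1D.\tag{8}
$$

Indeed, let $x_i$ be the supremum over roots of the corresponding sum over rooted subtrees of depth at most $i$. Then $x_{i+1}\le(1+x_i)^D/(eD)$, which preserves the bound $1/D$.

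There are at most $4^{|U|}$ pairs $(A,B)$ for each $U$. Eqs. (7) and (8), with the definition of $\eta_0$, give

$$
\sum_{P:\,c\in U}\lambda^{j(P)}|\operatorname{wt}(P)|\,2^{|\bar U|}\le\frac12.\tag{9}
$$

For a set $\Gamma$ of cells, define

$$
Z_S(\Gamma)=\sum\ \prod_P\operatorname{wt}(P)1\{A\subseteq S\}.
$$

The sum is over families of polymers whose supports $U$ lie in $\Gamma$ and are pairwise disjoint and nonadjacent. Let $\Omega$ be the set of all cells. Expanding $W_S=\sum_{A\subseteq S}\prod_{c\in A}\phi_c$ and splitting $U(A)$ into components gives $\mathbb EW_S=Z_S(\Omega)$, by independence.

**Step 3: ratios.** We claim that $Z_S(\Gamma)\ne0$, and that for $c\in\Gamma$ the ratio $Z_S(\Gamma\setminus c)/Z_S(\Gamma)$ is a signed sum of products of factors $\operatorname{wt}(P)1\{A\subseteq S\}$. The list of products does not depend on $S$, and it has two properties:

1. The supports in each nonempty product have a connected union containing $c$.
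2. The sum of $\prod\lambda^{j(P)}|\operatorname{wt}(P)|$ over all products is at most $2$.

We use induction on $|\Gamma|$, starting from $Z_S(\emptyset)=1$. Separating the polymer that contains $c$ gives

$$
\frac{Z_S(\Gamma)}{Z_S(\Gamma\setminus c)}=1+\sum_{P:\,c\in U\subseteq\Gamma}\operatorname{wt}(P)1\{A\subseteq S\}\frac{Z_S(\Gamma\setminus\bar U)}{Z_S(\Gamma\setminus c)}.
$$

The last ratio telescopes into at most $|\bar U|$ ratios covered by the induction hypothesis, each removing one cell of $\bar U$. By Eq. (9), the sum has weighted absolute value at most $1/2$. Inverting by a geometric series proves the claim.

Next, a *root piece* is a triple $(A,B,U)$ such that $U\supseteq R$ and every component of $U$ meets $R$. Its order is $j=|A|+|B|$, and its weight is

$$
\operatorname{wt}_F=\mathbb E\Big[F\prod_{c\in A}\phi_c\,;\ U(A\cup R)=U,\ B(A\cup R)=B\Big].
$$

We have $|\operatorname{wt}_F|\le\eta^j$. If the weight is nonzero, Eq. (7) gives $|U|\le3\Delta(j+|R|)$. The factorization of Step 2 yields

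$$
\Pi_S(F)=\sum_{\text{root pieces}}\operatorname{wt}_F\,1\{A\subseteq S\}\,\frac{Z_S(\Omega\setminus\bar U)}{Z_S(\Omega)}.
$$

Telescope the ratio and expand it by the claim. Each resulting term $\tau$ consists of a root piece and finitely many polymers. Let $j_\tau$ be their total order, and let $A_\tau$ and $U_\tau$ be the unions of their sets $A$ and $U$. Using Eq. (8) once for each cell of $R$,

$$
\sum_\tau|c_\tau|\lambda^{j_\tau}\le\eta_0^{-|R|}\sum_U(eD)^{-|U|}\le\eta_0^{-|R|}\Big(1+\frac1D\Big)^{|R|}\le C_0^{|R|}.
$$

**Step 4: the forest.** Every component of $U_\tau$ meets $R$, and $|U_\tau|\le3\Delta(j_\tau+|R|)$. For each piece of $\tau$, fix a configuration of marks that realizes it. Call a cell an *anchor* if it belongs to $R\cup A_\tau$ or contains an explored look point in one of these configurations.

Start with all vertical edges inside $U_\tau$. The cell of an explored point reaches the anchor that began its run using these edges and at most one horizontal edge.

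Follow each exploration in order. When a cell first acquires an explored look point, add that one horizontal edge. Such a cell is bad, so at most $j_\tau$ edges are added in total. Every anchor is now connected to $R\cup A_\tau$. Hence at most $|A_\tau|$ components contain an anchor but miss $R$.

Label each cell of $U_\tau$ by an anchor that it reaches with at most one horizontal edge, with anchors labeling themselves. Suppose some anchor is not yet connected to $R$. Along a path in $U_\tau$ from it to $R$, there are two consecutive cells exactly one of whose labels is connected to $R$. Adding at most three horizontal edges joins these labels.

After at most $|A_\tau|$ such steps, all anchors are connected to $R$. A spanning forest of the part connected to $R$ has the stated properties. $\blacksquare$

### B.5 Proof of Lemma 5

Choose $x,y\in(0,1)$ with $xb<1$ and $x^{-1}y^{-3\Delta}\le b'$. Give a pair of cells $(u,i),(v,i')$ the weight $x^{d(u,v)}y^{|i-i'|}$, where $d$ is the distance in $\mathbb G$. The total weight of the pairs with a given first cell is at most

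$$
\Theta=\frac{1+y}{1-y}\sum_{r\ge0}s_rx^r<\infty.
$$

For $S\in\mathcal S_k(J)$, take a witnessing forest rooted at $J\times\{1\}$. Prune it until every nonroot leaf lies in $S$. Then suppress each nonroot vertex outside $S$ that has exactly one child. The resulting *skeleton* has $p\le2|S|$ edges. The product $\varpi$ of their weights satisfies

$$
\varpi\ge x^{k+3|S|}\,y^{3\Delta(k+|J|)}.
$$

For $\zeta\le x^3$, it follows that

$$
\zeta^{|S|}\le(b')^k\,y^{-3\Delta|J|}\,(\zeta x^{-3})^{p/2}\,\varpi.
$$

There are at most $2^{2p+|J|}$ plane forests with $|J|$ roots and $p$ edges. There are at most $2^{p+|J|}$ ways to mark the vertices that belong to $S$. For each shape, the sum of $\varpi$ over all placements of the nonroot vertices is at most $\Theta^p$. Hence

$$
\sum_{S\in\mathcal S_k(J)}\zeta^{|S|}\le(b')^k\,(4y^{-3\Delta})^{|J|}\sum_{p\ge0}\big(8\Theta\sqrt{\zeta x^{-3}}\big)^p.
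$$

Taking $\zeta=x^3/(16\Theta)^2$ makes the last sum equal to $2$. $\blacksquare$

### B.6 Proof of Lemma 6

Fix $S=\{c_1,\dots,c_p\}$. We first bound $\tilde I(S)$ pointwise. Consider functions of $S'\subseteq S$ with the norm $\|\cdot\|_\nu$, where $\nu=\lambda/4$. Telescoping gives

$$
\mathbb EW_{S'}=\prod_{i=1}^p\Big(1+1\{c_i\in S'\}\,\Pi_{S'\cap\{c_1,\dots,c_{i-1}\}}(\phi_{c_i})\Big).
$$

By Lemma 4, each factor differs from $1$ by a function of norm at most $\nu C_0\eta=1/2$. Thus $1/\mathbb EW_{S'}$ has norm at most $2^p$.

For each outcome, $W_{S'}=\prod_i(1+1\{c_i\in S'\}\phi_{c_i})$ has norm at most $2^p$. Also, $f(X_T)-\Pi_{S'}(f)$ has norm at most $2C_0^{|J|}$. Multiplying these three bounds and reading off the coefficient of $S$ gives

$$
|\tilde I(S)|\le2C_0^{|J|}(16/\lambda)^{|S|}.\tag{10}
$$

Now put $F=\tilde I(S)$, which is carried by $S\cup(J\times\{1\})$. For an arbitrary set $S'$ of cells,

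$$
\mathbb E[F\,I(S')]=\Pi_{S'}(Ff)-\Pi_{S'}(F)\,\Pi_{S'}(f).
$$

Take the norm $\|\cdot\|_1$ of both sides as functions of $S'$. Lemma 4, submultiplicativity and Eq. (10) give

$$
\sum_{S'}\big|\mathbb E[\tilde I(S)\tilde I(S')]\big|\le2C_0^{|S|+2|J|}\sup|F|\le4C_0^{3|J|}\Big(\frac{16C_0}{\lambda}\Big)^{|S|}\le4C_0^{3|J|}\zeta^{|S|}.
$$

Summing over $S\in\mathcal S_k(J)$ and applying Lemma 5 completes the proof. $\blacksquare$
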